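\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Z}{\mathbf Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}{\operatorname*{av}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\head}[1]{\par\medskip\noindent\textsc{#1}:}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Limits on the accuracy of $n$-orbital models for CPA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Neu and Speicher showed that the coherent-potential approximation (CPA) solves the Anderson model with free site energies, which is the $n\to\infty$ limit of a model with independently rotated $n\times n$ matrices. We ask how closely \emph{any} $n\times n$ site matrices can reproduce this solution. The hopping connects nearest neighbours of $\Z^d$, and the single-site distribution $\mu$ is centered, compactly supported and non-degenerate. For $d\ge2$ and arbitrary i.i.d.\ site matrices of bounded norm, the two-particle Green function differs from CPA by at least $c/n^2$, in the supremum norm on a circle around the spectrum. Rotated matrices with eigenvalue distribution $\mu$ attain this rate on large circles. The obstruction is an explicit combination of moments. At given variance it is minimal exactly for the ensembles with the mean and covariance of the GUE. The density of states has no such obstruction: if $\mu$ has a density bounded below on some interval, we construct i.i.d.\ site matrices that give its first $c\log n$ moments exactly. If the sites may be arbitrarily correlated, hopping and disorder can be exactly free only up to order $O(\log n)$. A periodic potential attains this order when $\mu$ has finitely many atoms with rational weights.
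\end{abstract}

\noindent\textbf{Key-words}: CPA, free random variables, random matrices, finite-size corrections.

\section{Introduction}

The coherent-potential approximation \cite{Sov,Tay,Vel} replaces a disordered crystal by a self-consistent homogeneous medium. Wegner \cite{Weg} found that for semicircular disorder it is the exact solution of a model with infinitely many orbitals per site. Neu and Speicher \cite{NS} removed the restriction on the disorder. For nearest-neighbour hopping $t>0$ on $\Z^d$ their hamiltonian is
\begin{equation}\label{H}
H=H_0+H_1,\qquad H_0=t\sum_{|r-r'|=1}|r\ra\la r'|,\qquad H_1=\sum_r f_r\,|r\ra\la r| ,
\end{equation}
where the $f_r$ are free and have a common distribution $\mu$. They proved that $H_0$ and $H_1$ are then free, and that the averaged one- and two-particle Green functions (1PG and 2PG) are those of CPA. The model is the limit $n\to\infty$ of
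\begin{equation}\label{rot}
f_r=u_rFu_r^*,
\end{equation}
with a fixed hermitian $n\times n$ matrix $F$ and independent Haar unitaries $u_r$.

At finite $n$ the moments of \eqref{rot} have errors of order $n^{-2}$, and it is natural to look for a better ensemble. Finite size is no obstacle in itself: two $2\times2$ reflections at a uniformly distributed angle are exactly free \cite{CVE}. Also, the $1/n$ corrections of the real and the quaternionic gaussian ensembles have opposite signs \cite{MW}, so they cancel in a direct sum. One might hope to remove the $n^{-2}$ term in a similar way.

We show that this cannot be done with independent sites, and we determine which parts of the problem are responsible. Let $\mu$ be centered, compactly supported and not a point mass.

(i) For $d\ge 2$, every i.i.d.\ ensemble of $n\times n$ matrices of bounded norm has a 2PG at distance at least $c/n^2$ from CPA, on a circle around the spectrum (Theorem 2). This holds for each fixed hamiltonian, and the ensemble need not have any symmetry or regularity. For $d=1$ it holds for at least one of any two values of $t$. The reason is an exact identity (Theorem 1). For $d\ge2$, a certain combination of two-particle moments vanishes in CPA but is a squared norm for independent sites. We find its minimum and all its minimizers.

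(ii) The density of states does not see this obstruction. If $\mu$ has a density bounded below on some interval, there is an i.i.d.\ ensemble whose density of states has $c\log n$ exact moments (Theorem 3). Far enough from the spectrum, the error of its diagonal 1PG is then smaller than any prescribed power of $1/n$.

(iii) Without independence, $H_0$ and $H_1$ can be exactly free up to order $C\log n$ at most. For finitely many atoms with rational weights, a periodic potential reaches order $c\log n$, and it violates the bound of (i) on large circles (Theorem 4).

Earlier work concerns given ensembles or classes of ensembles. For $n=1$, the density of states agrees with CPA through the seventh moment, and Chen et al.\ \cite{Chen} computed the discrepancy in the eighth. This led to the notion of freeness up to a finite order \cite{CVE}; see also \cite{Dav} on enforcing finitely many moment identities. The rate $n^{-2}$ for Haar unitaries is well known \cite{Col,GN,Par}, and \cite{BBH} bounds the distance from freeness from above for general gaussian matrices. For gaussian orbital models there are now detailed results on diffusion and localization at finite $n$ \cite{PSSS,TYY,Fu,Yin}. We know of no earlier lower bound that holds for all ensembles at once.

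Sect.~2 contains two estimates on mixed moments of random matrices. Sect.~3 treats independent sites, first the 2PG and then the 1PG. Correlated sites are the subject of Sect.~4. Sect.~5 evaluates some familiar ensembles, and Sect.~6 gives a summary and the remaining questions.

\section{Freeness and random matrices of finite size}

We write $\tr=n^{-1}\Tr$, $\la Z\ra=\E\tr Z$ and $\|Z\|_2^2=\la Z^*Z\ra$. For the standard facts on freeness and the $R$-transform we refer to \cite{VDN,NS}.

\subsection{A crossing moment that cannot vanish}

Let $f$ be a random hermitian $n\times n$ matrix with finite second moments. Let $Y,Y_1,Y_2$ be independent copies of $f-\E f$, and put
\begin{equation}\label{T}
v=\la Y^2\ra,\qquad \Phi(Z)=\E[fZf],\qquad T=\|\Phi(Y_1Y_2+Y_2Y_1)\|_2^2 .
\end{equation}
The expectation in $\Phi$ is over $f$ only. When written out, $T$ is a sum of crossing moments of order eight in four independent matrices.

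\head{Proposition 1} We have $T\ge4v^4/n^2$. For $v>0$, equality holds if and only if $f$ has the mean and covariance of the gaussian unitary ensemble (GUE), that is,
\begin{equation}\label{gue}
\E f=0,\qquad \E(\tr Af)^2=v\,n^{-2}\tr A^2\quad\text{for all hermitian }A .
\end{equation}
If $n\ge2$ and $\tr f$ is non-random, then $T\ge4v^4/(n^2-1)$.

\head{Proof} We use the rank argument of Welch \cite{Wel}. Let $S=\E f^2$, so that $\tr\Phi(Z)=\tr SZ$. The form $(A,B)=\frac12\tr S(AB+BA)$ is positive semidefinite on the hermitian matrices, a real space of dimension $n^2$. Write it as $JA\cdot JB$ with a linear map $J$ into $\mathbf R^{n^2}$, and let $\Sigma$ be the covariance matrix of $JY$. Since $\tr Z^*Z\ge|\tr Z|^2$,
\[
T\ge4\,\E(Y_1,Y_2)^2=4\Tr\Sigma^2\ge\frac{4(\Tr\Sigma)^2}{n^2}.
\]
Moreover,
\[
\Tr\Sigma=\tr(S\,\E Y^2)=\tr\big[(\E Y^2)^2\big]+\tr\big[(\E f)^2\,\E Y^2\big]\ge v^2 .
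\]
This proves the bound. If $\tr Y=0$, then $\Sigma$ has rank at most $n^2-1$, which gives the last assertion.

Equality forces $\E Y^2=v\mathbf 1$, then $\E f=0$, and finally that $\Sigma$ is a multiple of the identity. This is \eqref{gue}. Conversely, \eqref{gue} gives $\Phi(Z)=v\tr Z$, and every inequality above is then an equality. \done

\subsection{Randomly rotated matrices}

Let $f=uFu^*$ with a Haar unitary $u$ and $n\ge2$. For polynomials $p,q$, evaluated at $F$ on the right, Schur's lemma gives
\begin{equation}\label{twirl}
\E[p(f)Zq(f)]=\tr(pq)\tr Z+\frac{n^2\tr p\,\tr q-\tr(pq)}{n^2-1}\,(Z-\tr Z).
\end{equation}
If $\tr F=0$, then $f$ is isotropic in the space of traceless matrices, so $\E(\tr Y_1Y_2)^2=v^2/(n^2-1)$. It follows that
\begin{equation}\label{haarT}
\la Y_1Y_2Y_1Y_2\ra=-\frac{v^2}{n^2-1},\qquad T=\frac{4v^4}{n^2-1}+O(v^4n^{-4}).
\end{equation}

We need the known rate $n^{-2}$ with a constant that is exponential in the length of the word and independent of the number of matrices. We include the short proof, which is the usual Schwinger--Dyson argument (cf.\ \cite{GN}).

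\head{Proposition 2} Let $f_r=u_rF_ru_r^*$, with independent Haar unitaries $u_r$ and deterministic hermitian $F_r$ of norm at most one. For a word $w$ of length $k$ in the $f_r$, let $\tau(w)$ be its moment for free variables with the same eigenvalue distributions. Then
\[
|\la w\ra-\tau(w)|\le C_0^k/n^2
\]
with an absolute constant $C_0\ge1$.

\head{Proof} Let $\varepsilon_k$ be the largest error among words of length $k$. A word in a single $f_r$ has no error. Otherwise read $w$ cyclically, fix an index $r$ that occurs, and let $a_1,\dots,a_q$ be the maximal runs of $f_r$. Let $w_i$ be $w$ with $a_i$ deleted. For $i\ne j$ write $w=a_iUa_jV$ cyclically; the words $U,V$ are non-empty.

Replace $u_r$ by $e^{i\theta X}u_r$, which does not change $\la w\ra$. Differentiate twice at $\theta=0$ and average over a GUE matrix $X$ with $\E XZX=\tr Z$. The result is
\begin{align*}
2q\la w\ra=2\sum_i\tr a_i\,\la w_i\ra-\sum_{i\ne j}\E\big[&\tr(a_iU)\tr(a_jV)+\tr(Ua_j)\tr(Va_i)\\
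&-\tr(a_iUa_j)\tr V-\tr U\tr(a_jVa_i)\big].
\end{align*}
Apply this to $F_r\otimes\mathbf 1_N$ and let $N\to\infty$. By asymptotic freeness \cite{Voi}, the same relation holds with every trace replaced by $\tau$.

On a product of groups $SU(n)$ with the Hilbert--Schmidt metric, the Poincar\'e inequality reads $\operatorname{Var}\varphi\le Cn^{-1}\E|\nabla\varphi|^2$ \cite[Sect.~4.4]{AGZ}. The normalized trace of a word of length at most $k$ has gradient at most $2k/\sqrt n$. Hence the mean of a product of two traces, of lengths $l$ and $k-l$, differs from its free value by at most $\varepsilon_l+\varepsilon_{k-l}+Ck^2/n^2$. For fixed $i$ and each of the four products, different $j$ give different $l\in\{1,\dots,k-1\}$. Therefore
\[
\varepsilon_k\le5\sum_{l<k}\varepsilon_l+Ck^3/n^2 ,
\]
and the assertion follows by induction. \done

\section{Independent site matrices}

\subsection{The model}

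Let $H$ be given by \eqref{H} on $\ell^2(\Z^d)\otimes\mathbf C^n$, with random hermitian $n\times n$ matrices $f_r$. We write $|r|$ for the $\ell^1$-norm, $e_i$ for the unit vectors, and $Z_{rs}$ for the $n\times n$ blocks of an operator $Z$. The diagonal 1PG and the 2PG are
\[
G(z)=\big\la[(z-H)^{-1}]_{00}\big\ra,\qquad
\G(r,s,s',r';z_1,z_2)=\big\la[(z_1-H)^{-1}]_{rs}\,[(z_2-H)^{-1}]_{s'r'}\big\ra .
\]

Throughout, $\mu$ is a probability measure on $[-M,M]$ with moments $m_a$, mean $m_1=0$ and variance $\sigma^2>0$. The subscript CPA refers to the model in which the $f_r$ are free with distribution $\mu$. By Theorem 4 of \cite{NS}, its Green functions are those of the coherent-potential approximation.

Put $L=M+2dt$. If $\|f_r\|\le M$, then $\|H\|\le L$. For $R>L$ we then measure the error of the 2PG by
\begin{equation}\label{Delta}
\Delta_R=\max|\G-\G_{\rm CPA}|,
\end{equation}
where the maximum is over $|z_1|=|z_2|=R$ and over sites $r,s,s',r'$ within distance $6$ of the origin. Constants $c,C>0$ may depend on $\mu,M,d,t$ and, where indicated, on $R$. They never depend on $n$, on the order of a moment, or on the ensemble.

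\subsection{Two-particle Green function}

We consider the matrices $A_x=f_x(H^6)_{xx}f_x$ and their correlation $\chi(x)=\la A_0A_x\ra$. Since $A_x=[(H-H_0)H^6(H-H_0)]_{xx}$, this correlation is a linear combination of coefficients of the 2PG at $z_1=z_2=\infty$. For $d\ge2$ we compare a knight's move with a straight move of the same length:
\begin{equation}\label{W}
W=\chi(2e_1+e_2)-5\chi(3e_1)+4\chi(5e_1).
\end{equation}

\head{Theorem 1} Let $d\ge2$, and let the $f_r$ be independent copies of a matrix $f$ with $\E\|f\|^{16}<\infty$. Then, with $v$ and $T$ from \eqref{T},
\begin{equation}\label{id}
W=3t^8T\ \ge\ \frac{12\,t^8v^4}{n^2},\qquad\text{whereas}\qquad W_{\rm CPA}=0 .
\end{equation}
For $v>0$ the bound is attained if and only if $f$ has the mean and covariance of the GUE.

\head{Proof} We use the Hoeffding decomposition \cite{Hoe}. A square integrable function $A$ of finitely many $f_y$ is uniquely a sum $\sum_SA^S$ over sets of sites, where $A^S$ depends only on the $f_y$ with $y\in S$ and has mean zero in each of them. Then $\chi(x)=\sum_S\la A_0^SA_x^S\ra$.

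The block $(H^6)_{00}$ is a sum over closed walks of six steps. Each step is a hop, with factor $t$, or a pause at a site $y$, with factor $f_y$. A walk with six hops gives a constant. A walk with at most two hops involves the origin and at most one neighbour. A walk $(y_0,\dots,y_4)$ with four hops gives $t^4\sum_{i\le j}f_{y_i}f_{y_j}$. Thus $A_0$ depends only on the sites $|y|\le2$, and $\chi(5e_1)$ is the contribution of $S=\emptyset$.

We now list the other components of $A_0$ with $0\notin S$. They have $|S|\le2$. Write $\bar f=\E f$ and $Y_y=f_y-\bar f$. For $|y|=2$ let $N(y)\in\{1,2\}$ be the number of shortest paths from $0$ to $y$.

1. If $|y|=1$, then $A_0^{\{y\}}=\alpha(f_y)$. By lattice symmetry the function $\alpha$ does not depend on $y$.

2. If $|y|=2$, the four-hop walks through $y$ are the $N(y)^2$ walks $(0,p,y,p',0)$. Each contributes the same amount, and
\[
A_0^{\{y\}}=t^4N(y)^2\beta(f_y).
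\]
Here $\beta$ is obtained by centering the function
\begin{equation}\label{beta}
Z\longmapsto\E\big[f\big(Z^2+(f+\bar f)Z+Z(f+\bar f)\big)f\big].
\end{equation}

3. If $|y|=1$ and $|y'|=2$, the pair component vanishes unless $y$ and $y'$ are neighbours. If they are, then $N(y')$ walks pass through $y$ on the way out and $N(y')$ on the way back, so
\[
A_0^{\{y,y'\}}=t^4N(y')\,\Phi(Y_yY_{y'}+Y_{y'}Y_y).
\]

4. If $|y|=|y'|=2$, the pair component vanishes, since no four-hop walk visits both sites.

Now let $|x|=3$. By parity, the sites on which both $A_0$ and $A_x$ depend form the two sets
\[
O_1=\{y:|y|=1,\ |x-y|=2\},\qquad O_2=\{y:|y|=2,\ |x-y|=1\}.
\]
They contain neither $0$ nor $x$. By item 4, pairs inside $O_2$ are absent from $A_0$, and pairs inside $O_1$ are absent from $A_x$. The map $y\mapsto x-y$ exchanges $O_1$ and $O_2$. Writing $\la\alpha\beta\ra=\la\alpha(f)\beta(f)\ra$, we obtain
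\begin{equation}\label{chi}
\chi(x)-\chi(5e_1)=2t^4\la\alpha\beta\ra\sum_{y'\in O_2}N(y')^2
+t^8T\sum_{\substack{y\in O_1,\ y'\in O_2\\|y-y'|=1}}N(y')N(x-y).
\end{equation}
For $x=3e_1$ both sums equal $1$. For $x=2e_1+e_2$ we have $O_1=\{e_1,e_2\}$ and $O_2=\{2e_1,e_1+e_2\}$. The first sum is $1+4=5$. The pairs $(e_1,2e_1)$, $(e_1,e_1+e_2)$ and $(e_2,e_1+e_2)$ give $2+4+2=8$ for the second. In \eqref{W} the term $\la\alpha\beta\ra$, whose sign is unknown, therefore cancels, and $W=(8-5)t^8T$. The bound and the case of equality follow from Proposition 1.

Finally, take \eqref{rot} with traceless $F$ of norm at most $M$ whose eigenvalue distributions tend to $\mu$. Then $W\to W_{\rm CPA}$ by Proposition 2, and $T\to0$ by \eqref{haarT}. \done

\head{Theorem 2} Let the $f_r$ be independent and identically distributed, with $\|f_r\|\le M$.

(a) For $d\ge2$ and every $R>L$,
\begin{equation}\label{main}
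\Delta_R\ \ge\ \frac{(t\sigma)^8}{250\,R^{18}}\;\frac1{n^2}.
\end{equation}

(b) Let $d=1$, $0<t_1<t_2$ and $R>M+2t_2$. Then $\Delta_R\ge c/n^2$ for at least one of the hoppings $t_1,t_2$, with $c$ depending only on $t_1,t_2,\sigma,R$.

(c) If $\mu$ is the eigenvalue distribution of $F$, the ensemble \eqref{rot} has $\Delta_R\le4/(Rn)^2$ for every $d$ and every $R\ge2C_0L$.

\head{Remarks}

1. In (a) and (b), no relation between the eigenvalues of $f_r$ and $\mu$ is assumed. The bound cannot be avoided by adjusting them.

2. By the maximum principle, \eqref{main} also holds on every contour around $[-L,L]$ inside $|z|=R$, however close to the real axis.

\head{Proof} (a) By Cauchy's formula,
\[
A_x=\frac1{2\pi i}\oint_{|z|=R}z^6\big[(z-H_0)(z-H)^{-1}(z-H_0)\big]_{xx}\,dz .
\]
The absolute row sums of $z-H_0$ are at most $2R$. Hence
\begin{equation}\label{cauchy}
|\chi(x)-\chi_{\rm CPA}(x)|\le16R^{18}\Delta_R\qquad(|x|\le5),
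\end{equation}
and Theorem 1 gives $12t^8v^4/n^2\le160R^{18}\Delta_R$. In the same way, $f_r=H_{rr}$ and $v=\la f_0^2\ra-\la f_0f_{e_1}\ra$ give
\begin{equation}\label{var}
|v-\sigma^2|\le2R^4\Delta_R .
\end{equation}
If $\Delta_R\le\sigma^2/(4R^4)$, then $v\ge\sigma^2/2$ and \eqref{main} follows. Otherwise \eqref{main} holds because $t,\sigma\le R$.

(b) In one dimension write $\alpha=t^2\alpha_2+t^4\alpha_4$, according to the number of hops. The four closed four-hop walks through the site $1$ contain $f_1$ in the terms
\[
8(f_1^2+f_0f_1+f_1f_0)+f_1(f_2+f_{-1})+(f_2+f_{-1})f_1 .
\]
Comparison with \eqref{beta} gives $\alpha_4=8\beta-6\Phi(\bar fY+Y\bar f)$. Formula \eqref{chi} remains valid, and $A_0$ and $A_4$ share only the site $2$. Therefore
\begin{equation}\label{d1}
\chi(3)-\chi(5)=2t^6\la\alpha_2\beta\ra+t^8\big(T+2\la\alpha_4\beta\ra\big),\qquad
\chi(4)-\chi(5)=t^8\|\beta\|_2^2 .
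\end{equation}
For rotated traceless matrices, \eqref{twirl} shows that $\beta=O(n^{-2})$. So both differences in \eqref{d1} vanish in CPA.

Let $\varepsilon$ be the larger of the two values of $\Delta_R$. By \eqref{cauchy}, both differences are $O(\varepsilon)$. Thus $\|\beta\|_2^2=O(\varepsilon)$. Also $\|\bar f\|_2^2=\la f_0f_1\ra=O(\varepsilon)$, and hence $\la\alpha_4\beta\ra=O(\varepsilon)$. It follows that
\[
2\la\alpha_2\beta\ra+t_i^2T=O(\varepsilon),\qquad i=1,2 .
\]
Subtraction gives $T=O(\varepsilon)$. We conclude with Proposition 1 and \eqref{var}, as in (a).

(c) By Proposition 2, $\la(H^a)_{rs}(H^b)_{s'r'}\ra$ differs from its CPA value by at most $(C_0L)^{a+b}/n^2$. Multiply by $R^{-a-b-2}$ and sum over $a,b\ge0$. \done

\subsection{One-particle Green function}

The first crossing moment in \eqref{haarT} is negative, while a fluctuation of the eigenvalues from site to site makes a positive contribution to it. We show that these two effects can be balanced in many moments of the density of states at once.

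\head{Theorem 3} Let $d\ge1$, and assume that $\mu$ dominates a positive multiple of Lebesgue measure on some interval. There is $c>0$ such that for all large $n$ there are real diagonal $n\times n$ matrices $F_+,F_-$, of norm at most $M+1$, with the following property. Put
\[
f_r=u_rF_{\xi_r}u_r^*,
\]
with independent Haar unitaries $u_r$ and independent fair signs $\xi_r$. Then
\begin{equation}\label{dos}
\la f_r^j\ra=m_j,\qquad \la(H^j)_{00}\ra=\la(H^j)_{00}\ra_{\rm CPA}\qquad\text{for all }j\le c\log n .
\end{equation}

\head{Remark} Summing the remaining moments gives, for $|z|\ge R>L+1$,
\[
|G(z)-G_{\rm CPA}(z)|\le\frac{2}{R-L-1}\;n^{-c\log(R/(L+1))}.
\]
The exponent becomes arbitrarily large with $R$. For $d\ge2$ the 2PG of the same ensemble still obeys \eqref{main}.
\medskip

The proof needs two lemmas, both under the assumption of the theorem. The first prescribes the moments of a matrix.

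\head{Lemma 1} For every $B\ge1$ there is $C$ such that the following holds for $k\ge1$ and $n\ge C^k$. On the cube $\max_{1\le a\le k}|\eta_a|\le B^k/n$ there is a continuous family of real diagonal $n\times n$ matrices $F(\eta)$ with
\[
\tr F(\eta)^a=m_a+\eta_a\quad(1\le a\le k),\qquad\|F(\eta)\|\le M+1,\qquad\|F(\eta)-F(0)\|\le C^k/n .
\]

\head{Proof} Expansion in the Legendre polynomials of the interval shows that a polynomial of degree less than $k$ and of norm one in $L^2(\mu)$ has coefficients at most $C^k$. So the matrix $(m_{a+b})_{0\le a,b<k}$ has an inverse of norm at most $C^k$. Hence there are polynomials $p_1,\dots,p_k$ of degree less than $k$, with coefficients at most $C^k$, such that $\int ax^{a-1}p_b\,d\mu=\delta_{ab}$.

Let $F^\circ$ be diagonal, with the $i/n$-quantiles of $\mu$ as entries. For a polynomial $\varphi$ we have $|\tr\varphi(F^\circ)-\int\varphi\,d\mu|\le2Mn^{-1}\max_{[-M,M]}|\varphi'|$. Define
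\[
\Psi(\theta)_a=\tr\Big(F^\circ+\sum_b\theta_bp_b(F^\circ)\Big)^a-m_a .
\]
Use maximum norms on $\mathbf R^k$. For a suitable $C_1$ and $|\theta|\le C_1^{-k}$, the perturbation of $F^\circ$ has norm at most $C_1^k|\theta|\le1$, and
\[
|\Psi(0)|\le C_1^k/n,\qquad\|\Psi'(\theta)-\mathbf 1\|\le C_1^k(n^{-1}+|\theta|).
\]
For $n\ge C^k$ with $C$ large, the map $\theta\mapsto\theta-\Psi(\theta)+\eta$ is therefore a contraction, with constant $\frac12$, of the ball of radius $2(C_1^k+B^k)/n$. Its fixed point depends continuously on $\eta$ and gives $F(\eta)$. \done

The second lemma describes how the free model responds to fluctuating single-site distributions. Let $P_j(\nu)$ be the value of $\la(H^j)_{00}\ra$ for free $f_r$ with moment sequences $\nu_r=(\nu_{r,a})_{a\ge1}$. It is a polynomial in the $\nu_{r,a}$ with $a\le j$. For complex arguments with $|\nu_{r,a}|\le B^a$, the non-crossing cumulants of order $a$ are at most $(16B)^a$. Hence
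\begin{equation}\label{Pbound}
|P_j(\nu)|\le C^j
\end{equation}
with $C$ depending on $B$. For a real sequence $s=(s_a)_{a\ge1}$ take $\nu_r=m+\delta\xi_rs$ and average over the signs. The result is even in $\delta$:
\begin{equation}\label{Q}
\E_\xi P_j(m+\delta\xi s)=P_j(m)+\delta^2Q_j(s)+O(\delta^4).
\end{equation}
The generating function of the quadratic forms $Q_j$ turns out to be a fixed function times a square.

\head{Lemma 2} There are functions
\[
b(z)=d\,t^4\sigma^2z^{-4}\big(1+O(1/z)\big),\qquad\omega(z)=z+O(1/z),
\]
analytic for large $|z|$, real on the real axis and independent of $s$, such that as formal series in $1/z$
\begin{equation}\label{square}
\sum_{j\ge1}\frac{Q_j(s)}{j\,z^j}=b(z)\,S(\omega(z))^2,\qquad S(w)=\sum_{a\ge1}s_aw^{-a-1}.
\end{equation}

\head{Proof} Each coefficient in \eqref{square} involves finitely many $s_a$, and $\mu$ has infinite support. We may therefore assume that $s_a=\int x^ap\,d\mu$ for a real polynomial $p$ with $\int p\,d\mu=0$. In the free model give $f_0$ the distribution $\mu_\delta=(1+\delta p)\mu$, for small $\delta$, and give all other $f_r$ the distribution $\mu$. Let $H_\theta$ be $H$ with $f_0$ replaced by $\theta f_0$. For large real $z$ put
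\[
\Lambda(\delta)=\sum_{j\ge1}\frac1{jz^j}\sum_x\big\la(H^j-H_{\theta=0}^j)_{xx}\big\ra .
\]
Only $|x|\le j$ contribute. By \eqref{Pbound} the series converges uniformly for small complex $\delta$. Mixed derivatives at different sites drop out of \eqref{Q}, so translation invariance shows that the left side of \eqref{square} is $\frac12\Lambda''(0)$.

Let $H'$ be the restriction of $H$ to $\Z^d\setminus\{0\}$, and put
\begin{equation}\label{K}
K=t^2\sum_{|y|=|y'|=1}[(z-H')^{-1}]_{yy'}=\frac{2dt^2}z+\frac{t^2}{z^2}\sum_{|y|=1}f_y+O(z^{-3}).
\end{equation}
This operator is self-adjoint and free from $f_0$, and its distribution does not depend on $\delta$. By Schur's complement formula, $[(z-H_\theta)^{-1}]_{00}=(z-K-\theta f_0)^{-1}$. Differentiation in $\theta$ therefore gives
\[
\Lambda=\int_0^1\la f_0(z-K-\theta f_0)^{-1}\ra\,d\theta=\la\log(z-K)\ra-\la\log(z-K-f_0)\ra .
\]

Keep $K$ fixed, and let $\R$ be its $R$-transform. For $\zeta\ge z$ put $g=\la(\zeta-K-f_0)^{-1}\ra$ and $\omega=\zeta-\R(g)$. Additivity of the $R$-transform says that $g=\int(\omega-x)^{-1}d\mu_\delta(x)$. It follows that
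\[
\la\log(\zeta-K-f_0)\ra=\int\log(\omega-x)\,d\mu_\delta(x)+g\R(g)-\int_0^g\R(w)\,dw ,
\]
because both sides have $\zeta$-derivative $g$ and equal $\log\zeta+o(1)$ at infinity.

Set $\zeta=z$ and differentiate in $\delta$, denoting this derivative by a dot. The terms with $\dot g$ cancel. Thus $\Lambda'=-\int\log(\omega-x)p\,d\mu$ and $\Lambda''=-S(\omega)\dot\omega$. Let $G_\mu$ be the Cauchy transform of $\mu$. At $\delta=0$ we have
\[
\dot\omega=-\R'(g)\big(S(\omega)+G_\mu'(\omega)\dot\omega\big).
\]
This yields \eqref{square} with
\[
b=\frac{\R'(g)}{2\big(1+\R'(g)G_\mu'(\omega)\big)},\qquad g=G_{\rm CPA}(z).
\]
Since $K$ is a norm convergent series in $1/z$, the functions $b$ and $\omega$ are analytic for large $|z|$. By \eqref{K}, $\R(g)=O(1/z)$ and $\R'(g)=2dt^4\sigma^2z^{-4}+O(z^{-5})$. \done

\head{Proof of Theorem 3} Let $k=\lfloor c\log n\rfloor\ge8$, with a small $c$ to be fixed below. For deterministic matrices $F_r$, let $E_j((F_r))$ be the difference between $\la(H^j)_{00}\ra$ for $f_r=u_rF_ru_r^*$ and its value for free variables with the same distributions.

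\emph{Low moments.} Suppose that the $f_r$ are independent and that $\E f_r^a=m_a\mathbf 1$ for $a\le8$. A word whose sites form a non-crossing partition then has its free value, as one sees by averaging an interval block and repeating. A crossing requires four pauses and four hops. So the moments $j\le7$ are exact. For $j=8$ the only crossing words are $f_xf_yf_xf_y$ with neighbours $x,y$. They occur in $4d$ walks, and their free value is zero.

Take $F_r\equiv F$, where $F$ has norm at most $M+1$ and moments $m_1,\dots,m_k$, and put $h_j=n^2E_j(F)$. Such an $F$ exists by Lemma 1. For $j\le k$ the number $h_j$ does not depend on its choice, because a conjugation invariant polynomial of degree at most $j$ in $F$ is a polynomial in $\tr F,\dots,\tr F^j$. By Proposition 2 and \eqref{haarT},
\[
|h_j|\le C^j,\qquad h_8=-4dt^4\sigma^4\frac{n^2}{n^2-1}.
\]

\emph{The leading order.} Let $y_0=2dt^4\sigma^4$, and let $y=(y_8,\dots,y_k)$ range over the cube $|y_j|\le y_0$. Put
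\[
U_y(z)=\sum_{j=8}^k\frac{y_j-h_j}{j\,z^j}.
\]
Since $y_8-h_8\ge y_0$, we have $U_y/b=c_y^2z^{-4}(1+O(1/z))$. Here $c_y>0$ is bounded above and below, and the error is uniform in $n,k,y$. On a fixed neighbourhood of infinity, $U_y/b$ therefore has an analytic square root $c_yz^{-2}(1+O(1/z))$ with real coefficients. Compose it with the inverse function of $\omega$, and write the result as $\sum_{a\ge1}s_a(y)w^{-a-1}$. The $s_a(y)$ are real and continuous in $y$. By Cauchy's estimate, $|s_a(y)|\le B^a$ with $B\ge1$ independent of $n,k,y$. Lemma 2 gives
\begin{equation}\label{lead}
h_j+Q_j(s(y))=y_j\qquad(8\le j\le k).
\end{equation}

Apply Lemma 1 with this $B$, and set $F=F(0)$ and $F_\pm=F(\pm s(y)/n)$. Then $\E f_r^a=m_a\mathbf 1$ for $a\le k$. It remains to choose $y$ so that, for $8\le j\le k$, the errors
\[
D_j(y)=\la(H^j)_{00}\ra-P_j(m)=\E_\xi E_j((F_{\xi_r}))+\big[\E_\xi P_j(m+\xi s(y)/n)-P_j(m)\big]
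\]
vanish.

\emph{The remainder.} By \eqref{Pbound}, the even polynomial in \eqref{Q} is bounded by $C^j$ for complex $|\delta|\le1$. So the square bracket is $n^{-2}Q_j(s(y))+O(C^kn^{-4})$.

For the first term let $\lambda=C^k/n\le1$ be the bound on $\|F_\pm-F\|$ from Lemma 1. The function
\[
\theta\longmapsto E_j\big((F+\theta(F_{\xi_r}-F))\big)
\]
is a real polynomial of degree at most $j$. By Proposition 2 it is bounded by $C^j/n^2$ on $[-1/\lambda,1/\lambda]$. As in \cite{CGTH} we apply Markov's inequality for polynomials, which bounds its derivative there by $j^2\lambda C^j/n^2$. Comparing $\theta=0$ and $\theta=1$ gives $E_j((F_{\xi_r}))=h_j/n^2+O(C^kn^{-3})$. With \eqref{lead} we get
\[
|n^2D_j(y)-y_j|\le C^k/n .
\]

Choose $c$ so small that, for large $n$, Lemma 1 applies and the right side is at most $y_0$. Then $y\mapsto y-n^2D(y)$ maps the cube continuously into itself. By Brouwer's theorem it has a fixed point, and there $D(y)=0$. \done

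\section{Correlated site matrices}

We now drop independence and turn to Theorem 1 of \cite{NS}, the freeness of $H_0$ and $H_1$. In the spirit of \cite{CVE}, call a model \emph{free to order $k$} if $\la w_{00}\ra=\la w_{00}\ra_{\rm CPA}$ for every word $w$ of length at most $k$ in $H_0$ and $H_1$.

\head{Theorem 4} Let $d\ge1$.

(a) Let the $f_r$ be bounded random hermitian $n\times n$ matrices with an arbitrary joint distribution. If the model is free to order $k$, then $k\le C\log(2n)$.

(b) Let $\mu$ have finitely many atoms, with rational weights. For every $k\ge1$ there is a stationary model with $n\le e^{Ck}$ that is free to order $k$. Each $f_r$ is distributed as in \eqref{rot}, with eigenvalue distribution $\mu$, and every realization is periodic in $r$. For $R>L$ this model satisfies
\[
\Delta_R\le C_R\,n^{-c\log(R/L)} .
\]

\head{Remark} By (a), $n\to\infty$ as $k\to\infty$ in (b). So \eqref{main} fails for correlated sites when $R$ is large. Part (a) is an analogue of the Moore bound on the girth of a graph, although it must also exclude cancellations in the trace and in the average. Its proof uses a spectral gap for conjugation in a free product, an idea that goes back to Murray and von Neumann \cite{MvN}. Part (b) follows Margulis' construction of graphs of large girth \cite{Mar}.

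\head{Proof} (a) Let $a_1,a_2$ be the orthonormal polynomials in $H_0$ of degrees one and two, and let $b=H_1/\sigma$. For $\alpha\in\{1,2\}^\ell$ put
\[
g_\alpha=ba_{\alpha_1}ba_{\alpha_2}\cdots ba_{\alpha_\ell}.
\]
This is a polynomial of degree at most $3\ell$, and an operator of range at most $2\ell$. Define
\[
\Theta(Z)=\tfrac12\sum_{i=1}^2ba_iZa_ib,\qquad\widetilde\Theta(Z)=\tfrac12\sum_{i=1}^2a_ibZba_i .
\]
With $\av$ the uniform average over multi-indices, $\Theta^\ell(Z)=\av_\alpha g_\alpha Zg_\alpha^*$ and $\widetilde\Theta^\ell(1)=\av_\alpha g_\alpha^*g_\alpha$. For operators on the lattice write $\|Z\|_2^2=\la(Z^*Z)_{00}\ra$. We estimate
\[
J=\av_{\beta,\gamma}\|\Theta^\ell(g_\beta g_\gamma^*)\|_2^2 ,
\]
a moment of degree at most $24\ell$, in both models.

\emph{The free model.} Here $Z\mapsto\la Z_{00}\ra$ is a trace, and $H_0,H_1$ are free. Consider alternating products of centered polynomials in $H_0$ and in $H_1$. Two such products are orthogonal unless they have the same length and the same first variable. In that case their inner product is the product of the inner products of the factors. Let $\mathcal B$ be the span of those products that begin and end with a polynomial in $H_1$.

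It follows that $\Theta$ maps $\mathcal B$ into itself, with $\|\Theta Z\|_2^2=\frac12\|Z\|_2^2$. Moreover $ba_ia_jb\in\delta_{ij}+\mathcal B$. By induction,
\[
g_\beta g_\gamma^*\in\delta_{\beta\gamma}+\mathcal B,\qquad
\Theta^\ell(1)=1+\sum_{i=0}^{\ell-1}\Theta^i\big(\Theta(1)-1\big)\in1+\mathcal B .
\]
Thus $\|\Theta^\ell(1)\|_2\le C_1$ for all $\ell$. Exchanging the roles of $H_0$ and $H_1$ in the definition of $\mathcal B$ gives in the same way $\|\widetilde\Theta^\ell(1)\|_2\le C_1$. By the trace property, $\av_{\beta,\gamma}\|g_\beta g_\gamma^*\|_2^2=\|\widetilde\Theta^\ell(1)\|_2^2$. Separating the constant term of $g_\beta g_\gamma^*$, we get
\begin{equation}\label{Jup}
J_{\rm CPA}\le2\av_{\beta,\gamma}\big(\delta_{\beta\gamma}C_1^2+2^{-\ell}\|g_\beta g_\gamma^*\|_2^2\big)\le4C_1^2\,2^{-\ell}.
\end{equation}

\emph{The matrix model.} Let $\Pi$ be the projection onto the site $0$, and let $\psi=\av_\alpha g_\alpha^*\Pi g_\alpha\ge0$. The numbers
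\[
X_{\beta\gamma}=\tr\big[\Theta^\ell(g_\beta g_\gamma^*)\big]_{00}=n^{-1}\Tr(g_\gamma^*\psi g_\beta)
\]
form the Gram matrix of the operators $n^{-1/2}\psi^{1/2}g_\beta$. These are supported in the cube $[-4\ell,4\ell]^d$. So $X$ has rank at most $\rho=n^2(8\ell+1)^{2d}$. As in Proposition 1, and by Jensen's inequality,
\begin{equation}\label{Jlow}
J\ge\E\av_{\beta,\gamma}|X_{\beta\gamma}|^2\ge\frac1\rho\Big(\E\av_\beta X_{\beta\beta}\Big)^2
=\frac1\rho\,\big\la[\Theta^{2\ell}(1)]_{00}\big\ra^2 .
\end{equation}

Take $\ell=\lfloor k/24\rfloor$. Then $J=J_{\rm CPA}$, and the last moment in \eqref{Jlow} equals its free value $1$. With \eqref{Jup} this gives
\[
2^\ell\le4C_1^2\,n^2(8\ell+1)^{2d},
\]
which proves (a).

(b) Write $\mu$ as the uniform distribution on a list of $q$ real numbers. Let $\varphi$ be the self-adjoint element of the group algebra of $\Z_q$ whose Fourier transform takes these values. In the free product $\Gamma=\Z_q*\Z^d$ let $[r]$ denote the element $r\in\Z^d$. The subgroups $[r]\Z_q[r]^{-1}$ generate their free product. Hence the elements $\varphi_r=[r]\varphi[r]^{-1}$ are free with distribution $\mu$ for the canonical trace of $\Gamma$.

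Use the elements of $\Z_q$ and the $[\pm e_i]$ as generators. Then $\varphi_{r_1}\cdots\varphi_{r_p}$ is a combination of group elements of length at most
\[
p+|r_1|+|r_2-r_1|+\dots+|r_p-r_{p-1}|+|r_p| .
\]
So $w_{00}$, for a word $w$ of length at most $k$, involves only elements of length at most $k$. For $a+b\le k$ and sites as in \eqref{Delta}, the product $(H^a)_{rs}(H^b)_{s'r'}$ involves only elements of length at most $k+24$.

The kernel of $\Gamma\to\Z_q$ is a free product of $q$ copies of $\Z^d$. This is a finitely generated right-angled Artin group, and every such group has a faithful representation by integer matrices \cite{HW,DJ}. Inducing it to $\Gamma$ gives an embedding $\Gamma\subset GL_N(\Z)$. For $\gamma$ of length at most $k+24$, the entries of $\gamma-\mathbf 1$ are at most $C^k$ in modulus. Reduce modulo a prime between $C^k$ and $2C^k$. The image of $\Gamma$ is a finite group of order $n\le e^{Ck}$, and no such $\gamma\ne1$ is mapped to the identity.

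Let $\pi$ be the regular representation of this finite group. Then $\tr\pi(\gamma)$ equals the canonical trace of $\gamma$ for all these $\gamma$. Put
\[
f_r=u\,\pi(\varphi_r)\,u^*
\]
with a single Haar unitary $u$. This family is periodic. It is stationary because $u\pi([x])$ is again a Haar unitary. Since $\Z_q$ embeds in the finite group, $\pi(\varphi)$ has eigenvalue distribution $\mu$. All the moments listed above are exact. Summing the others gives $\Delta_R\le C_R(L/R)^{k/2}$, and $k\ge(\log n)/C$ completes the proof. \done

\section{Discussion of specific ensembles}

Let $d\ge2$, and let the $f_r$ be independent copies of $f$, with $\E f=0$ and $\la f^2\ra=\sigma^2$.

\subsubsection*{1. Scalar noise: the Anderson model}
For $n=1$ condition \eqref{gue} always holds. Thus $W=12t^8\sigma^8$, whatever the shape of the distribution.

\subsubsection*{2. Gaussian matrices: the Wegner model}
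The GUE gives exactly $W=12t^8\sigma^8/n^2$, the minimum, for every $n$. For real symmetric gaussian matrices and symmetric $Z$ one has
\[
\Phi(Z)=\sigma^2\tr Z+\frac{\sigma^2}{n+1}(Z-\tr Z),\qquad \E(\tr Y_1Y_2)^2=\frac{2\sigma^4}{n(n+1)} .
\]
This gives $W=(30+o(1))t^8\sigma^8/n^2$, which is $5/2$ times the minimum.

\subsubsection*{3. Rotated matrices: the Neu--Speicher model}
Let $f=uFu^*$ with an arbitrary distribution of $u$, subject to $\E f=0$. The last part of Proposition 1 gives $W\ge12t^8\sigma^8/(n^2-1)$. By \eqref{haarT}, Haar measure attains this up to $O(n^{-4})$. No other way of rotating $F$ improves even the leading constant of $W$.

\subsubsection*{4. Rotated matrices with a random shift}
The simplest case of the mechanism of Theorem 3 is $f=uFu^*+\xi\delta\mathbf 1$, with a fair sign $\xi$, $\tr F=0$ and $\tr F^2=v_0$. Then
\[
\la f_xf_yf_xf_y\ra=-\frac{v_0^2}{n^2-1}+2v_0\delta^2+\delta^4 .
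\]
This vanishes for $\delta^2=v_0\big(n/\sqrt{n^2-1}-1\big)$. The eighth moment of the density of states then agrees with the CPA for the mean eigenvalue distribution of $f$, already for $n=2$.

\section{Summary}

We have compared the free Anderson model with nearest-neighbour hopping to all its realizations with $n$ orbitals. For bounded i.i.d.\ site matrices in $d\ge2$, the 2PG cannot approach CPA faster than $n^{-2}$. The rotated matrices of Neu and Speicher attain this rate on large circles. The obstruction is the moment combination $W$, whose exact minimum is given by the covariance of the GUE.

The lower bound has two limitations that cannot be removed. It fails for the diagonal 1PG on large circles, since for distributions with a density bounded below on an interval $c\log n$ moments can be made exact. It also fails without independence, at least for finitely many atoms with rational weights. For these distributions the order to which $H_0$ and $H_1$ can be free is logarithmic in the number of orbitals.

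Three questions remain open. We do not know whether a single value of the hopping suffices in $d=1$. We do not know whether the off-diagonal 1PG already obeys a lower bound of order $n^{-2}$. Finally, we have not shown that $\log n$ is the largest possible order in Theorem 3.

\end{document}
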